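# Inverse Reinforcement Learning under Arbitrary Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) infers a reward function from a policy, using a model of how rewards produce behaviour. Such models are never exactly right for humans, and very small errors in them can ruin the inference. We determine when the reward can be recovered with no behavioural model at all. The learner observes one policy in one environment. This policy may be *any* function of the true reward, which lies in a known class of complexity $d$ generated at random from a prior. The answer is governed by the value of $d$ bits of advice about the reward. Demonstrators that clearly outperform this benchmark reveal their rewards, whatever their biases, while demonstrators that only match it need not. For classes of $2^d$ rewards, we prove this in every environment and for essentially every prior. For the span of $d$ Gaussian features, we prove it in every environment, up to a universal constant, and give matching error rates. We also show that maximal causal entropy IRL attains the optimal rate, up to a logarithmic term, in evenly visited environments, whereas the Boltzmann-rational likelihood can be inconsistent.

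## 1 Introduction

Inverse reinforcement learning (IRL) tries to work out what an agent wants by watching what it does (Ng and Russell 2000). One of its main intended uses is to learn human preferences. For this purpose, a reward that reproduces the observed behaviour is not enough. We need the reward that the person actually has, even when they pursue it badly.

The usual approach is to assume a *behavioural model*, such as optimality, Boltzmann rationality or causal entropy maximisation, and to invert it. Skalse and Abate (2023) characterised the errors that these models tolerate. If the learnt reward must order policies correctly, then the last two tolerate only an error in their temperature, and the first tolerates nothing. Later work showed that arbitrarily small modelling errors can cause large errors in the reward (Skalse and Abate 2024a,b). No model of human behaviour will be exact, so these results put the use of IRL for preference elicitation in doubt.

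In this paper, we ask when IRL is possible if the behavioural model is entirely unknown. We keep the worst case over behavioural models, and we allow any environment. However, we take the learner's reward class to be *typical*, in the sense that it is generated from a prior. We also drop the requirement that some reward in the class fits the observed policy exactly.

The question then has a sharp answer. Let $W(b)$ be the expected advantage over random behaviour that an agent can obtain from $b$ bits of advice about its reward. For a class of complexity $d$, we show that:

> *The largest advantage that a demonstrator can have, while still being misunderstood by the best learner, is essentially $W(d)$.*

In a large environment, $d$ bits can be worth very little. For example, in a gridworld with $d$ independent Gaussian features, $W(d)$ is of order $\sqrt{d/|\mathcal S|}$. A demonstrator may then be myopic, risk-sensitive, wrong about the dynamics, and only slightly better than random, and ordinary maximal causal entropy IRL will still recover its reward.

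### 1.1 Related Work

Our starting point is Skalse and Abate (2023), who treat a behavioural model as an arbitrary function from rewards to policies. They leave open the role of priors, finite data, and more realistic models of behaviour. Armstrong and Mindermann (2018) show that a policy cannot be decomposed into a planner and a reward without a normative assumption, even given a preference for simplicity. We show how much competence suffices as such an assumption.

Existing positive results require more knowledge of the demonstrator. Hong, Bhatia and Dragan (2023) bound the reward error by the divergence between the true and assumed models, so their bound vanishes only when the misspecification does. Schlaginhaufen and Kamgarpour (2026) prove fast convergence under misspecification, but to the best-fitting reward, which need not be the true one. Kim et al. (2026) recover sets of feasible rewards from several demonstrators with declared suboptimality bounds. Shah et al. (2019) and Schwarzer et al. (2025) use tasks with known rewards. Chan, Critch and Dragan (2021) study how much information the policy of a known irrational planner carries.

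Our methods draw on two other fields. In statistics, regression on Gaussian covariates is known to find the right direction under an unknown link function (Brillinger 1982; Li and Duan 1989; Plan, Vershynin and Yudovina 2017). Lemma 2.3 is their observation, and Lemma A.1 is a quantitative form of a phenomenon found by Hall and Li (1993). In information theory, random codes are known to work over unknown channels (Blackwell, Breiman and Thomasian 1959). Theorem 3.1 is a result of this kind, with the reward class as the code and the demonstrator as the channel. The function $W$ is a form of Stratonovich's (1965) value of information. Our main contribution is to show that this function determines the robustness of IRL, from above and below, in each individual environment.

### 1.2 Preliminaries

An *environment* is a tuple $\mathcal M=\langle\mathcal S,\mathcal A,\tau,\mu_0,\gamma\rangle$, with finite sets of states and actions, a transition function $\tau$, an initial distribution $\mu_0$, and a discount $\gamma\in(0,1)$. Let $N=|\mathcal S||\mathcal A|$. A *reward* is a vector $R\in\mathbb R^{\mathcal S\times\mathcal A}$. Two rewards are *equivalent* if they order all policies in the same way.

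The *occupancy measure* of a stationary policy $\pi$ is
$$\eta_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(S_t=s,A_t=a),$$
and $\eta_\pi(s)$ is its marginal on states. Let $\pi_0$ be the uniformly random policy, and let $x_\pi=\eta_\pi-\eta_{\pi_0}$. The *gain* of $\pi$ is $\Delta_R(\pi)=\langle x_\pi,R\rangle$, which is its normalised expected return minus that of $\pi_0$. We write $\Delta^\star$ for the gain under the true reward $R^\star$.

We use $\|\cdot\|$ for the Euclidean norm and $y_+$ for $\max(y,0)$. The letters $c,C$ denote positive universal constants, which may change between occurrences. All maps are measurable.

## 2 Theoretical Framework

This section sets up the learning problem, and gives three lemmas on which the positive results rest.

### 2.1 Definitions and Framework

Fix an environment $\mathcal M$ and a prior $\nu$ over rewards.

1. A *behavioural model* $g$ maps each reward to a policy, possibly using independent private randomness. The demonstrator's policy is $\pi=g(R^\star)$.
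2. A *finite class of complexity $d$* consists of $2^d$ independent draws $R_j$ from $\nu$. The true reward is $R_j$ for some fixed, unknown $j$. The *error* of a learnt reward is $0$ if it is equivalent to $R^\star$, and $1$ otherwise.
3. A *linear class of complexity $d$* is the span of $d$ independent draws from $\nu$. These are called *features*, and they form the columns of a matrix $\Phi$. The true reward is $\Phi w$ for some fixed, unknown unit vector $w$. The *error* of a learnt unit vector $\hat w$ is $\|\hat w-w\|$.
4. A *learner* $\mathcal L$ is given $\mathcal M$, $\nu$, the class and $\pi$. It is not given $g$.
5. The *misspecification risk* is
$$\mathcal E(d)=\inf_{\mathcal L}\ \sup\ \mathbb E\big[\Delta^\star(\pi)_+\cdot\mathrm{err}\big],$$
where the supremum is over all $g$ and all $j$ or $w$. We write $\mathcal E_{\rm fin}$ and $\mathcal E_{\rm lin}$ for the two cases.
6. For an integer $b\ge0$, a *$b$-bit playbook* $B$ consists of $\pi_0$ and at most $2^b$ other policies. Let $\Delta_R(B)=\max_{\pi'\in B}\Delta_R(\pi')$. The *value of $b$ bits* is
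$$W(b)=\sup_B\ \mathbb E_{R\sim\nu}\,\Delta_R(B),$$
where $B$ ranges over $b$-bit playbooks.

We place no continuity, monotonicity or invariance condition on $g$, and $g$ may be chosen with full knowledge of $\mathcal M$, $\nu$ and $\mathcal L$. The substantive assumption is that the demonstrator responds to its own reward, and does not see the learner's other hypotheses. Some such assumption is needed. A demonstrator that saw $\Phi$ could simply act optimally for a rotated copy of $w$.

No learner can succeed against a demonstrator that ignores its reward, which is why the risk weights each error by the demonstrator's gain. In particular, under a learner that attains the infimum, a demonstrator whose gain is always at least $\varepsilon$ causes an expected error of at most $\mathcal E(d)/\varepsilon$.

The value $W(b)$ describes an agent that prepares a playbook before learning its reward, and is then told which entry is best. It depends only on $\mathcal M$ and $\nu$.

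Except in Section 4.2, linear classes have a Gaussian prior $\nu=\mathcal N(0,K)$. The covariance $K$ is arbitrary, so features may be correlated across states. We write
$$\|x\|_K^2=x^\top Kx,\qquad \sigma=\max_\pi\|x_\pi\|_K,$$
and assume $\sigma>0$.

The error $\|\hat w-w\|$ has a direct meaning for transfer. Suppose that we optimise $\hat w$ in any new environment, with fresh Gaussian features $\Phi'$. The true reward $\Phi'w$ is $\langle\hat w,w\rangle\Phi'\hat w$ plus centred noise independent of $\Phi'\hat w$. We therefore obtain exactly the fraction $1-\|\hat w-w\|^2/2$ of the optimal expected gain.

### 2.2 Fundamental Lemmas

The first two lemmas construct playbooks on which no fixed policy can improve by much. All proofs are in the appendix.

**Lemma 2.1.** *Suppose that $\max_\pi\Delta_R(\pi)\le1$ almost surely. For every $b$, there is a $b$-bit playbook $B$ such that every policy $\pi$ satisfies*
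$$\mathbb E_{R\sim\nu}\big(\Delta_R(\pi)-\Delta_R(B)\big)_+\le2^{-b}.$$

**Lemma 2.2.** *Let $\nu=\mathcal N(0,K)$. For every $b\ge1$, there is a $b$-bit playbook $B$ such that every policy $\pi$ satisfies*
$$\min_{\pi'\in B}\|\eta_\pi-\eta_{\pi'}\|_K\le CW(b)/\sqrt b.$$

From the point of view of a false hypothesis, the demonstrator's policy is just such a fixed policy. A clear improvement on the playbook must therefore come from the true reward. The next lemma expresses this for linear classes.

**Lemma 2.3.** *Consider a Gaussian linear class, and let $x$ be a function of $R^\star$ and independent randomness. Then*
$$\Phi^\top x=\langle x,R^\star\rangle w+\|x\|_K\,z,$$
*where $z$ is a standard Gaussian vector in $w^\perp$, independent of $(R^\star,x)$. The direction $\hat w$ of $\Phi^\top x$ satisfies*
$$\langle x,R^\star\rangle_+\|\hat w-w\|\le\|x\|_K\|z\|.$$

Here the direction of the zero vector may be chosen arbitrarily.

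## 3 Robustness to Arbitrary Misspecification

We first determine what the best learner can achieve, and then examine the standard algorithms.

### 3.1 Finite Reward Classes

Positive scaling does not affect equivalence, so we may normalise the prior to satisfy $\max_\pi\Delta_R(\pi)\le1$.

**Theorem 3.1.** *Let $\mathcal M$ be any environment, and let $\nu$ be any normalised prior under which each equivalence class has probability zero. For all integers $0\le k\le d$,*
$$W(d-k)-2^{-k}\ \le\ \mathcal E_{\rm fin}(d)\ \le\ W(d+k)+2^{-k}.$$
*Moreover, there are a $(d+k)$-bit playbook $B$ and a learner whose output $\hat R$ satisfies, for every $g$, $j$ and $\varepsilon>0$,*
$$\mathbb P\big(\hat R\ne R^\star\text{ and }\Delta^\star(\pi)\ge\Delta^\star(B)+\varepsilon\big)\le2^{-k}/\varepsilon.$$

Thus, with high probability, a single learner identifies the exact reward of any demonstrator that beats one fixed playbook by a margin. The two bounds on the risk are usually very close. Since $W$ is non-decreasing and lies in $[0,1]$, they differ by at most $\varepsilon+2^{1-k}$ for all but $2k/\varepsilon$ values of $d\geq k$, whatever the environment and prior.

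### 3.2 Linear Reward Classes

The same function governs linear classes, with the dimension in place of the number of bits.

**Theorem 3.2.** *For every environment, every centred Gaussian prior and every $d\ge2$,*
$$cW(d)\ \le\ \mathcal E_{\rm lin}(d)\ \le\ CW(d).$$

The constants do not depend on the size of the environment, its dynamics, the discount or the covariance. We can also determine how quickly the error falls as the demonstrator becomes more competent.

**Theorem 3.3.** *In the same setting, let $b\ge d$ and $\varepsilon\in(0,1]$.*

1. *There are a $b$-bit playbook $B$ and a learner such that, for every $g$, $w$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta^\star(\pi)\ge\Delta^\star(B)+\varepsilon W(b)\quad\Longrightarrow\quad\|\hat w-w\|\le\frac C\varepsilon\sqrt{\frac{d+\log(1/\delta)}b}.$$
2. *For every $b$-bit playbook $B$, there is a $g$ with the following two properties. First, for each $R$, we have $\Delta_R(g(R))\ge\Delta_R(B)-\varepsilon W(b)$ with probability at least $1-e^{-b}$. Second, for each learner, there is a $w$ such that*
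$$\mathbb P\Big(\|\hat w-w\|\ge\tfrac1{40}\sqrt{\varepsilon d/b}\Big)\ge\tfrac14.$$

Informally, if it takes $b$ bits of advice to perform as well as the demonstrator, then the best error that can be guaranteed is of order $\sqrt{d/b}$. The demonstrator in the lower bound is a natural one: it makes a softmax choice from the playbook.

### 3.3 The Standard Behavioural Models

The learners above use very large playbooks. We now show that familiar algorithms often do equally well.

Let $D(\pi)=\sum_s\eta_\pi(s)\,\mathrm{KL}(\pi(s)\,\|\,\pi_0(s))$. For $0\le\alpha<\infty$, define
$$F_\alpha(R)=\max_{\pi'}\big[\Delta_R(\pi')-\alpha D(\pi')\big],$$
and let $F_\infty=0$. An *$\alpha$-estimate* is a unit vector $u$ that maximises $\Delta_{\Phi u}(\pi)-F_\alpha(\Phi u)$. This covers three methods.

- For $\alpha=0$, we minimise the demonstrator's regret. This is a best fit of the *optimality* model.
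- For $0<\alpha<\infty$, we maximise the likelihood of the *maximal causal entropy* model with weight $\alpha$ (Ziebart 2010). Indeed, by the soft Bellman equation, its expected log-likelihood under $\eta_\pi$ is $(\Delta_R(\pi)-F_\alpha(R))/\alpha-\log|\mathcal A|$.
- For $\alpha=\infty$, we take the difference between the feature expectations of $\pi$ and $\pi_0$.

In practice, the likelihood is maximised over all $\theta\in\mathbb R^d$, perhaps with a penalty on $\|\theta\|$. The direction of a non-zero maximiser is then an $\alpha$-estimate for a data-dependent $\alpha$. The next theorem is uniform in $\alpha$, and so it covers this case.

**Theorem 3.4.** *Scale the Gaussian prior so that the diagonal entries of $K$ are at most $1$. For $\delta\in(0,1)$, let*
$$\Lambda=d+\log\frac{4N}{(1-\gamma)\sigma\delta}.$$
*For every environment, $g$ and $w$, with probability at least $1-\delta$, all $\alpha$-estimates for all $\alpha\in[0,\infty]$ satisfy*
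$$\Delta^\star(\pi)\,\|\hat w-w\|\le C\sigma\sqrt\Lambda.$$

To compare this with Theorem 3.2, call an environment *$\kappa$-even* if
$$\frac1{\kappa|\mathcal S|}\le\eta_\pi(s)\le\frac\kappa{|\mathcal S|}\qquad\text{for all }\pi,s.$$
For example, a planar gridworld with nearest-neighbour moves and a uniform initial state is $\kappa$-even with $\kappa=4/(1-\gamma)^2$, whatever its size. This follows because at most $2t^2+2t+1$ cells lie within $t$ steps of a given cell.

**Corollary 3.5.** *In a $\kappa$-even environment with $K=I$ and $2\le d\le|\mathcal S|/8$,*
$$\frac c\kappa\sqrt{\frac d{|\mathcal S|}}\ \le\ \mathcal E_{\rm lin}(d)\ \le\ C\sqrt{\frac{\kappa d}{|\mathcal S|}},$$
*and the bound in Theorem 3.4 is at most $C\sqrt{\kappa\Lambda/|\mathcal S|}$.*

For fixed $\kappa$, the optimality and causal entropy models therefore achieve the best possible rate, apart from the additive logarithm in $\Lambda$. The third standard model behaves differently.

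**Theorem 3.6.** *Fix $d\ge2$, $\gamma$ and $w$. There is a sequence of environments, Gaussian priors and behavioural models along which, with probability tending to one, the gain is bounded away from zero and:*

1. *all $\alpha$-estimates have error tending to zero;*
2. *some $\theta\in\mathbb R^d$ has a higher Boltzmann-rational likelihood than $\theta=0$, and the direction of every such $\theta$ has error at least $c$.*

Under the exact-fit definition of Skalse and Abate (2023), Boltzmann rationality is the most robust of the three models and optimality is the least. In our setting, Boltzmann rationality is the only one of the three for which a guarantee like Theorem 3.4 fails.

### 3.4 Misspecified MDPs

Skalse and Abate (2023, Theorem 3.7) show that essentially no natural behavioural model tolerates a wrong discount or transition function. Here, the demonstrator's discounting and beliefs are simply part of $g$, and they matter only through the gain. The same is true of hyperbolic discounting and probability weighting. If the learner's own $\tau$ or $\gamma$ is wrong, the theorems above still hold, with the gain and $W$ computed in the environment that the learner assumes.

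Consider, for example, a demonstrator that ignores the future altogether. With probability $\varepsilon$ it takes the action with the highest immediate reward, and otherwise it acts at random. In the setting of Corollary 3.5, its occupancy measure depends only on which action is best in each state, and this is independent of the sorted rewards in those states. Its gain therefore has mean at least $\varepsilon/\sqrt\pi$, and standard deviation at most $2\sqrt{\kappa/|\mathcal S|}$. Maximal causal entropy IRL, with any $\gamma$, recovers its reward with an error of order $\varepsilon^{-1}\sqrt{\kappa\Lambda/|\mathcal S|}$.

## 4 Generalising the Analysis

We now relax three of the assumptions made for linear classes.

### 4.1 Finite Data

Suppose that the learner sees only $n$ independent state-action pairs drawn from $\eta_\pi$. One such pair can be obtained from each demonstrated trajectory, by stopping it at a geometric time.

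**Theorem 4.1.** *Let the diagonal entries of $K$ be at most $1$, and let $B$ be the playbook of Lemma 2.2. There is a learner such that, for every $g$ and $w$,*
$$\mathbb E\big[(\Delta^\star(\pi)-\Delta^\star(B))_+\|\hat w-w\|\big]\le C\left(W(b)\sqrt{\frac db}+\sqrt{\frac{d+\log N}n}\right).$$

The number of demonstrations needed is thus at most logarithmic in the size of the environment. Most states need never be observed.

### 4.2 Non-Gaussian Features

Lemma 2.3 uses the rotational symmetry of the Gaussian distribution. This symmetry is not needed if the reward depends on many features.

Let $X$ have mean $0$, variance $1$, and an absolutely continuous density $p$. Suppose that its Fisher information $\mathcal I=\mathbb E(p'(X)/p(X))^2$ is finite, and that $\mathrm{Var}\,h(X)\le C_P\,\mathbb E\,h'(X)^2$ for all smooth $h$. The Laplace and logistic distributions are examples.

**Theorem 4.2.** *Let the entries of $\Phi$ be independent copies of $X$, let the environment be $\kappa$-even, and let $\|w\|_\infty\le1/2$. For every $g$, the $\infty$-estimate satisfies*
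$$\mathbb E\big[\Delta^\star(\pi)_+\|\hat w-w\|\big]\le\kappa\sqrt{\frac{|\mathcal A|d}{|\mathcal S|}}+3\kappa|\mathcal A|\,C_P\,\mathcal I\,\|w\|_4^2.$$

For most unit vectors $w$, the norm $\|w\|_4^2$ is of order $1/\sqrt d$. With the other parameters fixed, both terms therefore vanish when $1\ll d\ll|\mathcal S|$.

### 4.3 Dependence Between the Demonstrator and the Class

Theorems 3.3(1) and 3.4 depend on the failure probability only through $\log(1/\delta)$. By a union bound, they remain true if an adversary selects $g$ from a fixed list of $2^\ell$ models *after* seeing $\Phi$, provided that $d$ is replaced by $d+\ell$ in the bounds. Up to $d$ bits of adversarial dependence on the features thus cost only a constant factor.

## 5 Discussion

We finish with what these results imply for preference elicitation, and what they leave open.

### 5.1 Conclusions and Implications

For a typical reward class, IRL does not need an accurate behavioural model. It needs a demonstrator that is competent relative to the complexity of the class, and $W$ says how competent. A fixed amount of misspecification, however large, causes an error that vanishes as an evenly visited environment grows, provided that the demonstrator keeps some advantage over random behaviour.

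This is consistent with the earlier negative results, whose counterexamples require the class to contain a false reward that explains the demonstrator's mistakes. The class of all rewards always contains one. A small class that was generated without reference to those mistakes is unlikely to. A flexible reward class therefore has a cost that more data cannot remove: raising $d$ raises the level of competence $W(d)$ up to which a demonstrator can be misunderstood.

### 5.2 Limitations and Further Work

The main limitation is that the class is random and contains the true reward. A bias that is tied to a particular feature, such as consistently overweighting it, cannot be distinguished from a preference. Our results do not say how common such biases are.

The learners that are optimal in every environment use exponentially large playbooks, and we do not know whether an efficient learner can match them outside the setting of Corollary 3.5. Our two-sided results for linear classes also assume a Gaussian prior. It would be valuable to extend them to other priors, and to nonlinear classes such as neural networks.

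## A Proofs

We use three standard results. For the first, see Boucheron, Lugosi and Massart (2013). For the other two, see Vershynin (2018, Theorems 7.4.1 and 8.1.6).

- **Gaussian concentration.** An $L$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $L^2$, and $\mathbb P(F-\mathbb EF\ge t)\le e^{-t^2/(2L^2)}$.
- **Sudakov's inequality.** If $X_1,\dots,X_m$ are centred and jointly Gaussian, with $\mathbb E(X_i-X_j)^2\ge r^2$ for $i\ne j$, then $\mathbb E\max_iX_i\ge c_0r\sqrt{\log_2m}$, where $c_0>0$ is universal.
- **Dudley's inequality.** Let $(X_u)$ be a continuous process on the unit sphere of $\mathbb R^d$, with $\mathbb P(|X_u-X_v|>s)\le2\exp(-s^2/(2\sigma^2\|u-v\|^2))$. For fixed $w$ and $t,y>0$, with probability at least $1-2e^{-y^2}$,
$$\sup_{\|u-w\|\le t}|X_u-X_w|\le C\sigma t(\sqrt d+y).$$

### A.1 Fundamental Lemmas

**Proof of Lemma 2.1.** We use the greedy procedure of Nemhauser, Wolsey and Fisher (1978). Let $B_0=\{\pi_0\}$. Given $B_t$, let
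$$a_t=\max_\pi\mathbb E\big(\Delta_R(\pi)-\Delta_R(B_t)\big)_+,$$
and obtain $B_{t+1}$ by adding a maximiser. One exists because the set of policies is compact, and the integrand is bounded and continuous in $\pi$.

The sequence $a_t$ is non-increasing, and $a_t=\mathbb E\Delta_R(B_{t+1})-\mathbb E\Delta_R(B_t)$. Hence
$$2^ba_{2^b}\le\sum_{t<2^b}a_t=\mathbb E\Delta_R(B_{2^b})\le1.$$
Take $B=B_{2^b}$. ∎

**Proof of Lemma 2.2.** Let $r=2W(b)/(c_0\sqrt b)$, which is positive because $\sigma>0$. Starting from $\{\pi_0\}$, repeatedly add a policy whose occupancy measure is at $K$-distance greater than $r$ from those of all earlier policies. If this were possible $2^b$ times, then Sudakov's inequality would give $W(b)\ge c_0r\sqrt b=2W(b)$. The process therefore stops earlier, at a playbook that is within distance $r$ of every policy. ∎

**Proof of Lemma 2.3.** Extend $w$ to an orthonormal basis $w,u_2,\dots,u_d$. The vectors $R^\star,\Phi u_2,\dots,\Phi u_d$ are independent, each with law $\nu$. Given $(R^\star,x)$, the numbers $\langle x,\Phi u_i\rangle$ are therefore independent with law $\mathcal N(0,\|x\|_K^2)$. This gives the decomposition. (If $\|x\|_K=0$, draw $z$ independently.)

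Now let $m=sw+y$, with $s>0$ and $y\perp w$. The angle $\vartheta$ between $m$ and $w$ has $\tan\vartheta=\|y\|/s$, and so
$$\big\|m/\|m\|-w\big\|\le\vartheta\le\|y\|/s.\tag{1}$$
This proves the inequality, which is trivial if $\langle x,R^\star\rangle\le0$. ∎

### A.2 Finite Reward Classes

**Proof of Theorem 3.1.** For the upper bound, apply Lemma 2.1 with $b=d+k$. The learner returns a candidate with the highest score
$$s_i=\big(\Delta_{R_i}(\pi)-\Delta_{R_i}(B)\big)_+.$$
Let $j$ be the true index. For $i\ne j$, the reward $R_i$ is independent of $\pi$, so $\mathbb Es_i\le2^{-b}$. If the learner is wrong, then $s_j\le\sum_{i\ne j}s_i$. Thus
$$\mathbb E\big[s_j\mathbf 1\{\hat R\ne R^\star\}\big]\le2^{d-b}=2^{-k}.$$
Markov's inequality gives the last claim of the theorem. The upper bound on the risk follows from $\Delta^\star(\pi)_+\le\Delta^\star(B)+s_j$.

For the lower bound, let $B$ be any $(d-k)$-bit playbook, let $g(R)$ be a best policy in $B$, and draw $j$ uniformly. Condition on the candidates, which are almost surely pairwise inequivalent, and on the learner's randomness. Each policy in $B$ now determines one output, which is equivalent to at most one candidate.

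The policy $\pi_0$ has zero gain. Hence at most $2^{d-k}$ values of $j$ give both a correct output and a positive gain. Since gains are at most $1$,
$$\mathbb E[\Delta^\star(\pi)\cdot\mathrm{err}]\ge\mathbb E\Delta_R(B)-2^{-k}.$$
Some fixed $j$ attains at least this average. Now take the supremum over $B$. ∎

### A.3 Linear Reward Classes

**Proof of Theorem 3.3(1).** Take $B$ from Lemma 2.2. The learner finds a nearest $\pi'\in B$, sets $x=\eta_\pi-\eta_{\pi'}$, and returns the direction of $\Phi^\top x$. The vector $x$ depends on $\Phi$ only through $\pi$, and $\langle x,R^\star\rangle\ge\Delta^\star(\pi)-\Delta^\star(B)$. Lemma 2.3 therefore gives
$$\big(\Delta^\star(\pi)-\Delta^\star(B)\big)_+\|\hat w-w\|\le\frac{CW(b)}{\sqrt b}\|z\|.\tag{2}$$
By Gaussian concentration, $\|z\|\le\sqrt d+\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. ∎

**Proof of Theorem 3.2.** For the upper bound, use (2) with $b=d$. Since the error is at most $2$ and $\mathbb E\|z\|\le\sqrt d$, the risk is at most $2\,\mathbb E\Delta^\star(B)+CW(d)\le(C+2)W(d)$.

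For the lower bound, let $B$ be any $d$-bit playbook, let $g(R)$ be a best policy in $B$, and draw $w$ uniformly from the sphere. The gain is $Y=\Delta^\star(B)\ge0$, and $R^\star$ has law $\nu$.

Let $\sigma_B=\max_{\pi'\in B}\|x_{\pi'}\|_K$. Gaussian concentration gives $\mathrm{Var}\,Y\le\sigma_B^2$. Also $Y\ge\Delta^\star(\pi')_+$ for each $\pi'\in B$, so $\mathbb EY\ge\sigma_B/\sqrt{2\pi}$. It follows that $(\mathbb EY^2)^{1/2}\le3\,\mathbb EY$.

Given $\Phi$ and the learner's randomness, there are at most $2^d+1$ possible outputs, and $w$ is still uniform. A spherical cap of Euclidean radius $t\le1/2$ has measure at most $t^{d-1}/2$. (Its convex hull lies in a half-ball of radius at most $t$ with the same base, and surface area is monotone for convex bodies.) Therefore
$$\mathbb P(\mathrm{err}\le t)\le(2^d+1)t^{d-1}/2\le4t.$$
Take $t=1/144$. By Cauchy–Schwarz, $\mathbb E[Y\mathbf 1\{\mathrm{err}\le t\}]\le\mathbb EY/2$, and so $\mathbb E[Y\cdot\mathrm{err}]\ge\mathbb EY/288$. Some fixed $w$ attains at least this average. Now take the supremum over $B$. ∎

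**Proof of Theorem 3.3(2).** Let $\beta=2b/(\varepsilon W(b))$, and let $g(R)$ choose $\pi'\in B$ with probability
$$p_R(\pi')\propto\exp(\beta\Delta_R(\pi')).$$
A policy that falls short of $\Delta_R(B)$ by more than $\varepsilon W(b)$ has probability at most $e^{-2b}$. There are at most $2^b$ such policies, which proves the first property.

We next bound the sensitivity of $g$ to the reward. Let
$$\bar x(R)=\sum_{\pi'}p_R(\pi')x_{\pi'},\qquad V(R)=\sum_{\pi'}p_R(\pi')\|x_{\pi'}-\bar x(R)\|_K^2.$$
The Jacobian of $\bar x$ is $\beta$ times the covariance of $x_{\pi'}$ under $p_R$. Gaussian integration by parts thus gives
$$\beta\,\mathbb EV(R)=\mathbb E\langle\bar x(R),R\rangle\le W(b).\tag{3}$$

Let $u(t)$ be a great circle traversed at unit speed. Since $u'(t)\perp u(t)$, the vectors $R=\Phi u(t)$ and $R'=\Phi u'(t)$ are independent, each with law $\nu$. Moreover,
$$\tfrac d{dt}p_{\Phi u(t)}(\pi')=\beta\,p_R(\pi')\langle x_{\pi'}-\bar x(R),R'\rangle.$$
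By Cauchy–Schwarz and (3),
$$\mathbb E\sum_{\pi'}\Big|\tfrac d{dt}p_{\Phi u(t)}(\pi')\Big|\le\beta\sqrt{\mathbb EV(R)}\le\sqrt{2b/\varepsilon}.$$
Hence, if two weight vectors are at angle $\vartheta$, then the corresponding laws of the learner's data $(\Phi,\pi)$ are within total variation distance $\frac\vartheta2\sqrt{2b/\varepsilon}$.

We finish with Assouad's method (Tsybakov 2009). Let $h=\frac1{10}\sqrt{\varepsilon/b}$. For $v\in\{-1,1\}^{d-1}$, let
$$w_v=\big(hv,\sqrt{1-(d-1)h^2}\big).$$
Changing one sign moves $w_v$ through an angle of at most $\pi h$. It therefore changes the law of the data by at most $\pi\sqrt2/20<1/4$ in total variation.

Draw $v$ uniformly, and estimate $v_i$ by the sign of $\hat w_i$. Each of these estimates is wrong with probability at least $(1-1/4)/2=3/8$. The fraction of wrong signs lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/4$. On that event,
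$$\|\hat w-w_v\|^2\ge h^2(d-1)/8\ge h^2d/16.$$
Some fixed $v$ attains at least this probability. ∎

### A.4 The Standard Behavioural Models

**Proof of Theorem 3.4.** Let $U=\sqrt{2\log(8N/\delta)}$ and $\epsilon=\sigma^2/U$, and note that $\sigma\le2\le U$. Apply Lemma 2.3 to $x=x_\pi$. With probability at least $1-\delta/2$,
$$\|R^\star\|_\infty\le U\qquad\text{and}\qquad\|z\|\le C\sqrt\Lambda.\tag{4}$$

*Step 1: reduction to finitely many $\alpha$.* The performance difference identity (Kakade and Langford 2002) states that
$$\Delta_R(\pi')=\sum_s\eta_{\pi'}(s)\sum_a(\pi'-\pi_0)(a\mid s)\,Q^{\pi_0}(s,a).$$
If $\|R\|_\infty\le U$, then $|Q^{\pi_0}|\le U/(1-\gamma)$. Pinsker's and Jensen's inequalities then give $\Delta_R(\pi')\le U\sqrt{2D(\pi')}/(1-\gamma)$. Consequently,
$$0\le F_\alpha(R)\le\frac{U^2}{2\alpha(1-\gamma)^2},$$
which is at most $\epsilon$ for $\alpha\ge\bar\alpha=U^2/(2\epsilon(1-\gamma)^2)$.

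Since $0\le D\le\log|\mathcal A|$, the function $F_\alpha(R)$ is non-increasing and $\log|\mathcal A|$-Lipschitz in $\alpha$. Let $\Gamma$ consist of $\infty$ and the multiples of $\epsilon/\log|\mathcal A|$, from $0$ up to the first that exceeds $\bar\alpha$. Under (4), each $\alpha\in[0,\infty]$ has an $\alpha'\in\Gamma$ such that
$$F_\alpha\ge F_{\alpha'}\text{ everywhere},\qquad F_\alpha(R^\star)\le F_{\alpha'}(R^\star)+\epsilon.\tag{5}$$
The set $\Gamma$ is deterministic, and $\log|\Gamma|\le C\Lambda$.

*Step 2: $F_{\alpha'}(\Phi u)$ is almost constant on the sphere.* We use a symmetrisation due to Schechtman (2006). Write $\Phi=K^{1/2}Z$, with $Z$ a standard Gaussian matrix. The function $F(\xi)=F_{\alpha'}(K^{1/2}\xi)$ is a maximum of affine functions with slopes of norm at most $\sigma$, so it is $\sigma$-Lipschitz.

For distinct unit vectors $u,v$, the vectors $a=Z(u+v)/2$ and $a'=Z(u-v)/2$ are independent, because $u+v\perp u-v$. Given $a$, the difference
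$$F(Zu)-F(Zv)=F(a+a')-F(a-a')$$
is odd in $a'$, and so has mean zero. It is also a $\sigma\|u-v\|$-Lipschitz function of the standard Gaussian vector $2a'/\|u-v\|$. By Gaussian concentration, $X_u=F(Zu)$ satisfies the hypothesis of Dudley's inequality.

Apply that inequality for each $\alpha'\in\Gamma$, and for each radius in $\{2,1,\frac12,\dots\}$ that is at least $\sigma/U$. There are at most $2+\log_2(U/\sigma)$ such radii. A union bound shows that, with probability at least $1-\delta/2$,
$$|F_{\alpha'}(\Phi u)-F_{\alpha'}(R^\star)|\le C\sigma\sqrt\Lambda\,\|u-w\|\tag{6}$$
for all $\alpha'\in\Gamma$ and all unit $u$ with $\|u-w\|\ge\sigma/U$.

*Step 3: comparison with the true reward.* Assume (4) and (6). Let $\hat w$ be an $\alpha$-estimate, and let $t=\|\hat w-w\|$. If $t<\sigma/U$, then $\Delta^\star(\pi)t\le2\sigma$, since $|\Delta^\star(\pi)|\le2U$.

Otherwise $\epsilon\le\sigma t$. The optimality of $\hat w$, together with (5) and (6), gives
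$$\langle\Phi^\top x_\pi,\hat w-w\rangle\ge F_\alpha(\Phi\hat w)-F_\alpha(R^\star)\ge-C\sigma\sqrt\Lambda\,t.$$
On the other hand, $\langle w,\hat w-w\rangle=-t^2/2$. By Lemma 2.3 and (4), the left-hand side is therefore at most $-\Delta^\star(\pi)t^2/2+C\sigma\sqrt\Lambda\,t$. Combine the two bounds and divide by $t$. ∎

**Proof of Corollary 3.5.** Occupancy measures are non-negative, so $\|x_\pi\|^2\le\|\eta_\pi\|^2+\|\eta_{\pi_0}\|^2\le2\kappa/|\mathcal S|$. This bounds $\sigma$. The usual bound on a maximum of Gaussians then gives
$$W(d)\le\sigma\sqrt{2\log(2^d+1)}\le C\sqrt{\kappa d/|\mathcal S|}.$$

Since $\sigma>0$, there are at least two actions. By the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9), there are at least $2^{|\mathcal S|/8}\ge2^d$ deterministic policies, any two of which differ in at least $|\mathcal S|/8$ states. Their occupancy measures are at distance at least $1/(\kappa\sqrt{8|\mathcal S|})$ from each other. Sudakov's inequality gives $W(d)\ge c\kappa^{-1}\sqrt{d/|\mathcal S|}$. Now apply Theorem 3.2. ∎

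**Proof of Theorem 3.6.** The $n$-th environment has two actions, states $s_j,s_j'$ for $1\le j\le n$, and an absorbing state. The initial state is uniform over the $s_j$. Action $1$ leads from $s_j$ to $s_j'$, and all other transitions lead to the absorbing state. Under the prior,
$$R(s_j',1)=-R(s_j',2)=y_j,$$
where the $y_j$ are independent standard Gaussians, and all other rewards are zero. Thus $\sigma=\gamma(1-\gamma)/\sqrt n$.

The demonstrator avoids high-stakes decisions. It enters $s_j'$ exactly when $|y_j|\le3/4$, and then takes the better action. Its gain converges in probability to
$$\gamma(1-\gamma)\,\mathbb E\big[|y|\mathbf 1\{|y|\le3/4\}\big]>0,\qquad y\sim\mathcal N(0,1).$$
Theorem 3.4 with $\delta=1/n$ proves the first claim.

The Boltzmann-rational log-likelihood is
$$\ell(\theta)=\sum_{s,a}\eta_\pi(s,a)\Big(Q^\star_{\Phi\theta}(s,a)-\log\sum_{a'}e^{Q^\star_{\Phi\theta}(s,a')}\Big),$$
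where $Q^\star_R$ is the optimal $Q$-function of $R$, and the temperature is absorbed into $\theta$. Since $Q^\star$ is positively homogeneous, $\ell(\lambda u)$ is concave in $\lambda\ge0$ for each unit vector $u$.

Let $y_j(u)=(\Phi u)(s_j',1)$ and $\chi_j=\mathbf 1\{|y_j(w)|\le3/4\}$. Under $\Phi u$, the optimal $Q$-values are $\gamma|y_j(u)|$ and $0$ in $s_j$, and $\pm y_j(u)$ in $s_j'$. The right derivative of $\ell(\lambda u)$ at zero is therefore $\gamma(1-\gamma)q_n(u)$, where
$$q_n(u)=\frac1n\sum_j\Big[(\chi_j-\tfrac12)|y_j(u)|+\chi_j\,\mathrm{sign}(y_j(w))\,y_j(u)\Big].$$

The summands are independent and identically distributed, and they are Lipschitz in $u$ with an integrable Lipschitz constant. Hence $q_n$ converges uniformly on the sphere, in probability, to its mean $q$. This mean is a fixed continuous function of $\langle u,w\rangle$, and
$$q(w)=\sqrt{2/\pi}\,\big(\tfrac32-2e^{-9/32}\big)<0,$$
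$$q(u)=\sqrt{2/\pi}\,\big(\mathbb P(|y|\le\tfrac34)-\tfrac12\big)>0\quad\text{for }u\perp w.$$
With probability tending to one, the likelihood thus exceeds $\ell(0)$ somewhere on a ray orthogonal to $w$. By concavity, it stays below $\ell(0)$ on every ray whose direction is within a fixed distance of $w$. ∎

### A.5 Generalisations

**Proof of Theorem 4.1.** Let $\hat\eta$ be the empirical distribution of the samples, and let $e=\hat\eta-\eta_\pi$. The learner finds the $\pi'\in B$ whose occupancy measure is nearest to $\hat\eta$, sets $x=\hat\eta-\eta_{\pi'}$, and returns the direction of $\Phi^\top x$. Then
$$\|x\|_K\le CW(b)/\sqrt b+\|e\|_K,\qquad\langle x,R^\star\rangle\ge\Delta^\star(\pi)-\Delta^\star(B)-|\langle e,R^\star\rangle|.$$
Lemma 2.3 applies to $x$, and gives
$$\big(\Delta^\star(\pi)-\Delta^\star(B)\big)_+\|\hat w-w\|\le\|x\|_K\|z\|+2|\langle e,R^\star\rangle|.$$
Given $(R^\star,\pi)$, the vector $e$ is an average of $n$ independent centred terms. Hence $\mathbb E\|e\|_K^2\le1/n$, and
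$$\mathbb E|\langle e,R^\star\rangle|\le\mathbb E\|R^\star\|_\infty/\sqrt n\le\sqrt{2\log(2N)/n}.$$
Take expectations, using the independence of $z$ and $x$. ∎

For Theorem 4.2, we need a replacement for Lemma 2.3.

**Lemma A.1.** *Let $\mathbf X=(X_1,\dots,X_d)$ consist of independent copies of the variable $X$ in Section 4.2. Let $T=\langle w,\mathbf X\rangle$, where $\|w\|=1$ and $\|w\|_\infty\le1/2$. Then*
$$\mathbb E\big\|\mathbb E[\mathbf X\mid T]-Tw\big\|^2\le\tfrac{16}3C_P^2\,\mathcal I^2\,\|w\|_4^4.$$

**Proof.** Let $\psi=-p'/p$. Then $\mathbb E\psi(X)=0$, and $\mathbb E[\psi(X)f(X)]=\mathbb Ef'(X)$ for every bounded smooth $f$ with a bounded derivative. Define
$$\zeta=\mathbb E\Big[\sum_jw_j\psi(X_j)\,\Big|\,T\Big].$$

Fix $i$ and a smooth, compactly supported function $h$, and let $h_i(X_i)=\mathbb E[h(T)\mid X_i]$. Integration by parts gives $\mathbb E[\zeta h(T)]=\mathbb Eh'(T)$. Also $w_i\mathbb Eh'(T)=\mathbb Eh_i'(X_i)$. Therefore
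$$\mathbb E[(X_i-w_i\zeta)h(T)]=\mathrm{Cov}\big(X_i,\ h_i(X_i)-X_i\,\mathbb Eh_i'(X_i)\big).$$
By Cauchy–Schwarz and two applications of the inequality defining $C_P$, the square of this quantity is at most
$$C_P^2\,\mathbb Eh_i''(X_i)^2=C_P^2w_i^4\,\mathbb E\big(\mathbb E[h''(T)\mid X_i]\big)^2.$$

Now condition on $X_i$, and consider pairs $j<k$ with $j,k\ne i$. The variables $\psi(X_j)\psi(X_k)/\mathcal I$ are orthonormal, and their inner products with $h(T)$ are $w_jw_k\mathbb E[h''(T)\mid X_i]/\mathcal I$. Summing over these pairs,
$$\sum w_j^2w_k^2\ge\tfrac12(1-w_i^2)\big(1-w_i^2-\tfrac14\big)\ge\tfrac3{16}.$$
Bessel's inequality gives $(\mathbb E[h''(T)\mid X_i])^2\le\frac{16}3\mathcal I^2\,\mathbb E[h(T)^2\mid X_i]$.

The functions $h$ are dense in $L^2$ of the law of $T$, so we conclude that
$$\mathbb E\big(\mathbb E[X_i\mid T]-w_i\zeta\big)^2\le\tfrac{16}3C_P^2\mathcal I^2w_i^4.$$
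Sum over $i$. Finally, $Tw$ is the orthogonal projection of $\mathbb E[\mathbf X\mid T]$ onto the span of $w$, so it is at least as close to that vector as $\zeta w$ is. ∎

**Proof of Theorem 4.2.** Index the state-action pairs by $k$. Let $\Phi_k\in\mathbb R^d$ be the corresponding row of $\Phi$, and let $Y_k=\Phi_k-R^\star(k)w$, which is orthogonal to $w$. The $\infty$-estimate is the direction of
$$\Phi^\top x_\pi=\Delta^\star(\pi)w+\sum_kx_\pi(k)Y_k.$$
By (1), it suffices to bound $\mathbb E\|\sum_kx_\pi(k)Y_k\|$.

Given $(R^\star,\pi)$, the vectors $Y_k$ are independent, with means $M_k=\mathbb E[Y_k\mid R^\star(k)]$. Also $|x_\pi(k)|\le\kappa/|\mathcal S|$ and $\mathbb E\|Y_k\|^2\le d$. Therefore
$$\mathbb E\Big\|\sum_kx_\pi(k)(Y_k-M_k)\Big\|^2\le\frac{\kappa^2Nd}{|\mathcal S|^2}=\frac{\kappa^2|\mathcal A|d}{|\mathcal S|}.$$
By Lemma A.1,
$$\mathbb E\Big\|\sum_kx_\pi(k)M_k\Big\|\le\frac\kappa{|\mathcal S|}\sum_k\mathbb E\|M_k\|\le3\kappa|\mathcal A|\,C_P\,\mathcal I\,\|w\|_4^2.$$
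The triangle inequality completes the proof. ∎
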